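# Closed and Chaotic Geodesics in Control-Point Models of Shape Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the long-time behaviour of geodesic shooting, the building block of piecewise-geodesic models of shape progression. We ask whether a shot geodesic has to go away. For the Gaussian kernel, and for every $C^2$ mixture of Gaussians, we prove that it need not: each pseudo-Anosov braid is performed by a closed geodesic of the landmark manifold. For the Sobolev kernel of order $s$ on $\mathbb R^d$, $d\geqslant2$, closed geodesics exist if and only if there are at least three control points and $s>d/2+1$. We also prove that the dynamics of three control points has positive topological entropy, and that every parallelogram is the starting point of uncountably many trapped geodesics.

**Keywords** Geodesic shooting · Landmark manifold · Closed geodesics · Braids · Topological entropy · Longitudinal shape analysis

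## 1 Introduction

Longitudinal shape data are commonly described by deforming a template along a geodesic [3, 17]. In practice, finitely many control points receive momenta, follow a geodesic of the landmark manifold [12], and drag the template with them.

Chevallier et al. [5] concatenate several such geodesics. The picture of a geodesic as a one-way trip appears twice in their work. It motivates the model, whose rupture times allow a disease to recede and recur. It also enters the theory. Their consistency theorem for shapes assumes that trajectories diverge or converge as the momenta tend to infinity, and they expect large momenta to make the trajectory "go away" on sufficiently well-behaved manifolds. This raises a question about the manifolds actually in use: *can a shot geodesic stay forever in a compact set, or even come back?*

Two control points are well understood. McLachlan and Marsland [13] showed that their dynamics is integrable, described scattering and capture orbits, and simulated larger systems. Micheli et al. [14] computed the curvature. In a capture orbit the two points merge asymptotically, so the geodesic still leaves every compact set. For any number of points, Habermann et al. [10] characterized geodesic completeness, which does not decide recurrence. Bauer and Maier [1] found periodic geodesics in the nontrivial homotopy classes of groups of Sobolev diffeomorphisms. There the whole deformation closes up, and the momentum need not be carried by finitely many points. To our knowledge, neither closed geodesics nor chaos had been established on landmark manifolds with Gaussian or Sobolev kernels.

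In this paper we establish both, and we find the exact number of control points and the exact Sobolev order at which trapping begins. As landmark geodesics are singular solutions of the EPDiff equation [11], we obtain localized time-periodic solutions of that equation.

Minimizing in a braid class is a method from celestial mechanics, developed by Gordon [9] and Montgomery [15]. Using irreducibility to prevent degeneration goes back to Bers [2]. In our problem no potential keeps the points apart, and a configuration can shrink to a point while rotating at bounded cost. The key observation is that a very small configuration can only move affinely at bounded cost, and that affine motions produce no pseudo-Anosov braid.

Section 2 sets up the model and the basic estimates. Section 3 contains the three main theorems, the last of which is proved in Appendix A. Section 4 draws the consequences for shapes.

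## 2 Geodesic Shooting from Control Points

### 2.1 The Landmark Manifold

#### 2.1.1 Kernels

Let $d\geqslant 2$. We consider kernels
$$k(x)=\int_0^\infty e^{-a|x|^2/2}\,\mu(\mathrm da),\qquad x\in\mathbb R^d,$$
where $\mu$ is a probability measure on $]0,\infty[$. Such a kernel is strictly positive definite, is smooth away from the origin, and vanishes at infinity. Our existence results use one assumption:

**(H)** $\quad\kappa=\int a\,\mu(\mathrm da)<\infty$.

Under (H), $k$ is $C^2$ and $D^2k(0)=-\kappa I$. Gaussian kernels, their finite mixtures and the Cauchy kernel satisfy (H). The normalized Sobolev kernel, associated with $(1-\Delta)^s$ for $s>d/2$, is
$$k_\nu(x)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|x|^2/(4u)}\,u^{\nu-1}e^{-u}\,\mathrm du,\qquad \nu=s-\frac d2 .$$
It satisfies (H) exactly when $\nu>1$.

#### 2.1.2 Geodesics

Let $V$ be the Hilbert space of vector fields with reproducing kernel $k(x-y)I_d$. The landmark manifold $\mathcal L_N(\mathbb R^d)$ is the set of $N$-tuples $c=(c_1,\dots,c_N)$ of distinct points, with the Riemannian norm
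$$\|\dot c\|=\min\{\|v\|_V : v(c_i)=\dot c_i\ \text{for all } i\}.$$
In particular, forgetting some of the points does not increase the length of a path. Geodesics solve Hamilton's equations for $H=\frac12\sum_{i,j}k(c_i-c_j)\,m_i\cdot m_j$, namely
$$\dot c_i=\sum_j k(c_i-c_j)\,m_j,\qquad \dot m_i=-\sum_{j\ne i}(m_i\cdot m_j)\,\nabla k(c_i-c_j).\tag{1}$$

A nonconstant geodesic is *closed* if it is periodic. It is *trapped* if it stays in a compact subset of $\mathcal L_N(\mathbb R^d)$ for all $t\geqslant0$.

A solution of (1) in a plane is also a solution in $\mathbb R^d$. We therefore carry out all constructions in $\mathbb R^2=\mathbb C$ and write $\mathcal L_N=\mathcal L_N(\mathbb R^2)$.

### 2.2 Braids

We use the following classical facts [8, Chapters 9, 13 and 14]. Free homotopy classes of loops in the quotient $\mathcal L_N/\mathfrak S_N$ by relabelling are conjugacy classes of braids. Loops in $\mathcal L_N$ give the pure braids. Extending the motion of the points to an isotopy associates with each braid a mapping class of the plane with $N$ marked points. The *full twist* is the braid of a rigid rotation through $2\pi$.

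A simple closed curve avoiding the marked points is *essential* if it encloses at least two of them but not all. A braid is *periodic* if one of its positive powers is a power of the full twist. It is *reducible* if it preserves, up to isotopy, a nonempty family of disjoint essential curves. By the Nielsen–Thurston classification, it is *pseudo-Anosov* exactly when it is neither periodic nor reducible.

Pseudo-Anosov braids exist for every $N\geqslant3$, and their positive powers are pseudo-Anosov. Each such braid $\beta$ has a dilatation $\Lambda>1$, and
$$\lim_{n\to\infty} i(\beta^n\Gamma,\Gamma')^{1/n}=\Lambda\tag{2}$$
for all essential curves $\Gamma,\Gamma'$, where $i$ is the geometric intersection number. A braid on three strands is pseudo-Anosov exactly when its trace exceeds $2$ in absolute value under the representation
$$\sigma_1\mapsto\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\sigma_2\mapsto\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$

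### 2.3 Paths of Bounded Length

**Lemma 1** *Assume* (H). *There is a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that every $v\in V$ satisfies*
$$|v(x)|\leqslant\|v\|_V,\qquad \|Dv(x)\|\leqslant\sqrt\kappa\,\|v\|_V,\qquad \|Dv(x)-Dv(y)\|\leqslant\omega(|x-y|)\,\|v\|_V .$$

*Proof* As $k$ is $C^2$, the elements of $V$ are $C^1$ and the reproducing formula may be differentiated once. For unit vectors $e,f$, the linear forms $f\cdot v(x)$, $f\cdot Dv(x)e$ and $f\cdot(Dv(x)-Dv(y))e$ then have squared norms $1$, $\kappa$ and $2\big(\partial_e^2k(x-y)-\partial_e^2k(0)\big)$. The last quantity is bounded and tends to $0$ with $x-y$, uniformly in $e$. □

A path of length at most $L$ can be parametrized on $[0,1]$ so that $\dot c_i=v_t(c_i)$ with $\|v_t\|_V\leqslant L$ almost everywhere. Set $E=e^{\sqrt\kappa L}$. Lemma 1 gives, for all times $t,t'$ and all $i\ne j$,
$$|c_i(t)-c_i(t')|\leqslant L,\qquad |c_i(t)-c_j(t)|\leqslant E\,|c_i(t')-c_j(t')|.\tag{3}$$
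Bounded subsets of $\mathcal L_N$ are thus relatively compact, and $\mathcal L_N$ is complete.

The next lemma is in the spirit of the description of merging particles by jets [6].

**Lemma 2 (Small configurations move affinely)** *Assume* (H). *Let $c^n$ be paths of length at most $L$ in $\mathcal L_N$, $N\geqslant2$, parametrized as above. Suppose that the diameter $\varepsilon_n$ of $c^n(0)$ tends to $0$. Then, along a subsequence, the rescaled paths $z_i^n=(c_i^n-c_1^n)/\varepsilon_n$ converge uniformly to paths of the form*
$$z_i(t)=A(t)\,z_i(0),$$
*where $A\colon[0,1]\to GL_2^+(\mathbb R)$ is continuous and $A(0)=I$.*

*Proof* Let $B_n(t)=Dv^n_t(c^n_1(t))$, so that $\|B_n\|\leqslant\sqrt\kappa L$. By (3), $|z_i^n|\leqslant E$. Lemma 1 then gives
$$|\dot z_i^n-B_nz_i^n|\leqslant LE\,\omega(E\varepsilon_n).$$
Let $A_n$ solve $\dot A_n=B_nA_n$ with $A_n(0)=I$. By Grönwall's lemma,
$$|z_i^n(t)-A_n(t)z_i^n(0)|\leqslant LE^2\,\omega(E\varepsilon_n)\longrightarrow0 .$$
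The matrices $A_n$ and $A_n^{-1}$ are bounded by $E$, and the $A_n$ are uniformly Lipschitz in $t$. The Arzelà–Ascoli theorem concludes the proof. □

## 3 Trapped Geodesics

We first construct closed geodesics, then show that the conditions on $N$ and $s$ are sharp, and finally turn to chaotic motions.

### 3.1 Existence of Closed Geodesics

**Theorem 1 (Pseudo-Anosov braids are performed by geodesics)** *Assume* (H) *and let $N\geqslant3$. In $\mathcal L_N$, and in $\mathcal L_N/\mathfrak S_N$, every free homotopy class with pseudo-Anosov braid contains a shortest loop, which is a closed geodesic. In particular, $\mathcal L_N(\mathbb R^d)$ has closed geodesics for every $d\geqslant2$.*

The proof rests on a compactness property.

**Lemma 3** *Assume* (H). *For every $L>0$ there are constants $0<r_0<r_1$ with the following property. Along any loop in $\mathcal L_N$ of length at most $L$ with pseudo-Anosov braid, all mutual distances stay in $[r_0,r_1]$.*

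*Proof* Any point of a loop can serve as its origin, so it is enough to bound the distances at time $0$. Relabel the points so that $c_1(0),c_2(0)$ is a closest pair and the numbers $\rho_j=|c_j(0)-c_1(0)|$ are nondecreasing.

1. *The distances are comparable.* Suppose that $\rho_{j+1}>E^2\rho_j$ for some $2\leqslant j\leqslant N-1$. Choose $\rho$ with $E\rho_j<\rho<\rho_{j+1}/E$. The loop is freely homotopic to $(c_i-c_1)_i$. By (3), no point of this new loop ever meets the circle of radius $\rho$ about the origin. Its motion therefore extends to an isotopy that fixes this circle. The circle encloses exactly $j$ points, so the braid is reducible, a contradiction. Hence
$$\operatorname{diam}c(0)\leqslant 2\rho_N\leqslant2E^{2N-4}\rho_2.\tag{4}$$

2. *They are not large.* If $\rho_2>2L$, then by (3) the points stay in $N$ disjoint discs, and the loop is contractible. So $\rho_2\leqslant2L$, and (4) bounds the diameter.

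3. *They are not small.* Otherwise, by (4), there are loops $c^n$ as in the statement whose initial diameters tend to $0$. Lemma 2 provides a limit loop $z(t)=A(t)z(0)$, with $z_1=0$. Its points are distinct, by (4) and the invertibility of $A(t)$. For large $n$, the loop $z$ is freely homotopic to $z^n$, hence to $c^n$.

   If the vectors $z_i(0)$ span the plane, then $A(1)=I$, and the loop $A$ is homotopic in $GL_2^+(\mathbb R)$ to a loop of rotations. If they do not, then $z_i(t)=\theta_iz_2(t)$ for distinct real constants $\theta_i$, and $z_2$ is homotopic in $\mathbb C\setminus\{0\}$ to a uniform rotation through an integer number of turns. In both cases the braid of $c^n$ is a power of the full twist, a contradiction. □

*Proof (Theorem 1)* Take a length-minimizing sequence of loops in the class, parametrized with constant speed. Translate each so that one control point starts at the origin. Traversed $N!$ times, these loops give loops in $\mathcal L_N$ of bounded length with pseudo-Anosov braid. By Lemma 3 and (3), they all lie in one compact set.

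A subsequence therefore converges uniformly. The limit belongs to the same free homotopy class, and it minimizes length by lower semicontinuity. The class is nontrivial, so the limit is a closed geodesic. □

For example, $\sigma_1\sigma_2^{-1}$ is pseudo-Anosov and permutes the strands cyclically. It gives a geodesic along which three control points chase each other around a single closed curve.

**Corollary 1** *Under* (H), *the number of closed geodesics of $\mathcal L_3$ of length at most $L$, counted up to Euclidean isometries, relabelling and reparametrization, grows at least exponentially with $L$.*

*Proof* The pure braid group on three strands is the product of its centre and the free group on $\sigma_1^2,\sigma_2^{-2}$. Let $n$ be prime, and consider the positive words of length $n$ that contain both of these letters. They have trace greater than $2$, they are not proper powers, and they form $(2^n-2)/n$ conjugacy classes. Each class contains a loop of length $O(n)$, hence a primitive closed geodesic of length $O(n)$. Reflection, relabelling and time reversal identify at most $24$ classes with one another. □

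### 3.2 Sharpness of the Assumptions

**Theorem 2 (Escape or near-collision)** *Assume that $N\leqslant2$, or that $k=k_\nu$ with $0<\nu\leqslant1$. Let $c(t)$, $t\geqslant0$, be a nonconstant geodesic of $\mathcal L_N(\mathbb R^d)$ whose mutual distances are bounded below by some $\delta>0$. Then*
$$\liminf_{t\to\infty}\frac1t\max_i|c_i(t)|>0 .$$
*In particular, no geodesic is trapped.*

*Proof* We use a virial identity. By (1),
$$\frac{\mathrm d}{\mathrm dt}\sum_ic_i\cdot m_i=\sum_{i,j}\tilde k(c_i-c_j)\,m_i\cdot m_j,$$
where $\tilde k(0)=1$ and, for $x\neq0$,
$$\tilde k(x)=k(x)-\tfrac12\,x\cdot\nabla k(x)=\int\Big(1+\frac{a|x|^2}2\Big)e^{-a|x|^2/2}\,\mu(\mathrm da).$$
The function $\tilde k$ is continuous, vanishes at infinity, and takes values in $]0,1[$ away from the origin. The matrix $(\tilde k(c_i-c_j))_{i,j}$ is therefore positive definite when $N\leqslant2$. For the Sobolev kernel, an integration by parts gives
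$$\tilde k_\nu(x)=k_\nu(x)+\frac1{\Gamma(\nu)}\int_0^\infty\partial_u\big(e^{-|x|^2/(4u)}\big)\,u^\nu e^{-u}\,\mathrm du=(1-\nu)\,k_\nu(x)+\nu\,k_{\nu+1}(x).$$
So the matrix is positive definite for every $N$ when $\nu\leqslant1$.

On $\delta$-separated configurations, the eigenvalues of the matrices of $k$ and $\tilde k$ are bounded below by some $\eta>0$. Indeed, any sequence of such configurations has a subsequence along which each difference $c_i-c_j$ converges or tends to infinity. The matrices then converge to block-diagonal matrices with positive definite blocks.

Conservation of $H>0$ now gives $2H/N\leqslant|m|^2\leqslant2H/\eta$. Consequently,
$$\sqrt{2H/\eta}\;|c(t)|\;\geqslant\;\sum_ic_i(t)\cdot m_i(t)\;\geqslant\;\sum_ic_i(0)\cdot m_i(0)+\frac{2\eta H}{N}\,t .\qquad\square$$

The capture orbits of [13] show why the separation assumption is needed. Theorems 1 and 2 together settle the Sobolev case.

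**Corollary 2 (The exact threshold)** *For the Sobolev kernel of order $s>d/2$ on $\mathbb R^d$, $d\geqslant2$, the following are equivalent:*

1. *$\mathcal L_N(\mathbb R^d)$ has a closed geodesic;*
2. *$\mathcal L_N(\mathbb R^d)$ has a trapped geodesic;*
3. *$N\geqslant3$ and $s>d/2+1$.*

*For every kernel satisfying* (H), *the first two statements are equivalent to $N\geqslant3$.*

At $s=d/2+1$ the manifold is geodesically complete, by the criterion of [10], and yet it has no closed geodesic.

### 3.3 Chaotic Geodesics

#### 3.3.1 Two Families of Configurations

We consider two spaces, both denoted by $X$.

- **Triangles.** Here $X$ is the quotient of $\mathcal L_3$ by translations and rotations. Its coordinates are $r=|c_2-c_1|>0$ and $\zeta=(c_3-c_1)/(c_2-c_1)\in\mathbb C\setminus\{0,1\}$.
- **Parallelograms.** The set $\{c_2=-c_1,\ c_4=-c_3\}$ is totally geodesic in $\mathcal L_4$, being the fixed set of the isometry $c\mapsto-(c_2,c_1,c_4,c_3)$. Here $X$ is its quotient by rotations, with coordinates $r=|c_1|>0$ and $\zeta=c_3/c_1\in\mathbb C\setminus\{-1,0,1\}$.

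Both actions are free, proper and isometric. Under (H), $X$ is therefore a complete Riemannian manifold. Its geodesics lift horizontally to solutions of (1) with zero linear and angular momentum.

The collinear configurations, given by $\zeta\in\mathbb R$, form $p$ components, where $p=3$ for triangles and $p=4$ for parallelograms. We call them *walls* and label them $1,\dots,p$. For a triangle, the wall records which point lies between the other two. The *alignment sequence* of a path lists the labels of the walls it meets, in order.

An infinite word on $\{1,\dots,p\}$ is *$b$-admissible* if consecutive letters differ and any $b$ consecutive letters include all $p$ labels.

#### 3.3.2 Prescribing the Alignments

**Theorem 3 (Chaos with three or four control points)** *Assume* (H). *Let $c$ be a non-collinear triangle or centred parallelogram, and let $b\geqslant2p$. There is a compact set $\mathcal K\subset X$ such that:*

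- (C 1) *every $b$-admissible word is the alignment sequence of a horizontal unit-speed geodesic that starts from $c$ and whose projection stays in $\mathcal K$ for all $t\geqslant0$;*
- (C 2) *the initial momenta of these geodesics form a set of positive Hausdorff dimension;*
- (C 3) *the geodesic flow of $X$ has positive topological entropy on a compact invariant set.*

*For parallelograms these geodesics are trapped, and* (C 3) *holds for $\mathcal L_4$ itself.*

The proof is given in Appendix A. Since the two-point dynamics is integrable [13], chaos appears at the first opportunity.

## 4 Application to the Piecewise Geodesic Shape Model

Assume (H). A solution of (1) defines the vector field $v_t=\sum_jk(\cdot-c_j(t))\,m_j(t)$ and its flow $\varphi_t$. In the model of [5], the representative shape at time $\tau>0$ after the rupture is $\varphi_\tau(y_R)$, where $y_R$ is the template. Multiplying the momenta by $\lambda$ turns it into $\varphi_{\lambda\tau}(y_R)$. Large momenta and long times are thus the same regime.

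### 4.1 The Transported Shape

Along the geodesics of Theorem 1, a shape is stretched and folded while hardly travelling. The mechanism is the topological stirring of Boyland et al. [4], with the control points as stirrers.

**Theorem 4 (Stretching without transport)** *Assume* (H). *Consider a closed geodesic of $\mathcal L_N$ with period $T$, whose braid is pseudo-Anosov with dilatation $\Lambda$. Let $\Gamma$ be a piecewise $C^1$ essential curve for the initial control points. Then, as $t\to\infty$,*
$$\sup_{y\in\Gamma}|\varphi_t(y)|=o(t)\qquad\text{and}\qquad\liminf_{t\to\infty}\frac1t\log\operatorname{length}\varphi_t(\Gamma)\geqslant\frac{\log\Lambda}T .$$
*For a Gaussian kernel, $o(t)$ improves to $O(\sqrt{\log t})$.*

*Proof* The momenta are bounded, and the control points stay in a disc of some radius $R_0$. So for each $\varepsilon>0$ there is a radius $\rho$ beyond which $|v_t|\leqslant\varepsilon$ at all times. This gives $|\varphi_t(y)|\leqslant\max(\rho,|y|)+\varepsilon t$.

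For the kernel $e^{-a|x|^2/2}$, the quantity $\varrho=|\varphi_t(y)|-R_0$ satisfies $\dot\varrho\leqslant Ce^{-a\varrho^2/2}$ whenever it is positive. Hence $\int_0^{\varrho}e^{au^2/2}\,\mathrm du$ grows at most linearly, which gives the bound $O(\sqrt{\log t})$.

By periodicity, $\varphi_{nT}=\varphi_T^n$, and $\varphi_T$ represents the braid $\beta$. Fix a smooth essential curve $\Gamma'$ and a thin annulus around it, free of control points and foliated by curves parallel to $\Gamma'$. Each leaf meets $\varphi_{nT}(\Gamma)$ in at least $i(\beta^n\Gamma,\Gamma')$ points. Integrating over the leaves, the length of $\varphi_{nT}(\Gamma)$ is at least this number times the width of the annulus. We conclude by (2), since the maps $\varphi_t$, $0\leqslant t\leqslant T$, are uniformly bi-Lipschitz. □

### 4.2 Regular and Critical Variables

The consistency proof of [5] splits the latent variables into regular and critical ones. Its Lemma 4 uses two properties: the trajectory diverges when the regular variables tend to infinity, and it converges when the critical ones do. For the momenta, the existence of a splitting is assumed, in (H 5) of Theorem 4 there.

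With $N\geqslant3$, no splitting has both properties for all values of the other variables. Take the initial data $(c,m)$ of a closed geodesic, a zero space shift, and a template whose vertices are the control points. Then $\lambda\mapsto\varphi_{\lambda\tau}(y_R)$ is periodic and nonconstant. Yet it would have to diverge if $m$ had a nonzero regular coordinate, and to converge otherwise. This concerns the hypothesis in the form used by that proof. It does not show that the estimator is inconsistent.

## 5 Discussion and Perspective

For the smooth kernels used in practice, a shot geodesic need not go away. With three control points it can repeat itself exactly, or flatten and reopen a triangle forever in a prescribed aperiodic order. Recurrence of a shape therefore does not by itself require a rupture time. For Sobolev kernels of order at most $d/2+1$ the one-way picture is correct, apart from near-collisions.

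Three questions remain open. We do not know whether trapped initial conditions always have measure zero, which matters when the momenta are random. We do not know whether every triangle starts a trapped geodesic, since Theorem 3 controls triangles only up to translation. Finally, our constructions do not apply on the line, where there are no braids.

## A Proof of the Chaos Theorem

Coding by alignments, and confining paths that display all letters, follow Montgomery's treatment of the strong-force three-body problem [16]. Counting minimizing geodesics in the universal cover to obtain entropy goes back to Dinaburg [7]. The main work is to keep these geodesics in one compact set, although $X$ is not compact.

### A.1 Lemmas

**Lemma 4** *For every $L>0$, there is a compact subset of $X$ containing every path of length at most $L$ that meets all $p$ walls.*

*Proof* Lift the path horizontally, and first consider triangles. Write $d_{ij}=|c_i-c_j|$. Each side is the diameter at some time, namely when the third point lies between its endpoints. By (3), each side is therefore at all times at least $E^{-2}$ times the diameter.

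When $c_3$ is in the middle, $d_{12}-d_{13}=d_{23}$. When $c_2$ is in the middle, $d_{12}-d_{13}<0$. By (3), this difference varies by at most $4L$. So $d_{23}\leqslant4L$ at some time, and all sides are bounded above at all times.

If the sides were not bounded below, Lemma 2 would give a path $A(t)z(0)$ of three distinct points. It would meet all three walls, since the walls are closed. This is impossible, because invertible linear maps preserve betweenness.

For a path of parallelograms meeting all four walls, each of the triples $(c_1,-c_1,c_3)$ and $(c_3,-c_3,c_1)$ meets all three walls of the space of triangles. Hence $|c_1|$, $|c_3|$ and $|c_1\pm c_3|$ are bounded above and below. □

The reflection $\zeta\mapsto\bar\zeta$ is an isometry of $X$ whose fixed set is the union of the walls. The two halves $\{\pm\operatorname{Im}\zeta\geqslant0\}$ are simply connected. Their lifts to the universal cover $\tilde X$ are called *chambers*, and lifts of walls are again called walls. Each chamber has one wall of each label. Each wall separates the simply connected manifold $\tilde X$, so the adjacency graph of the chambers is a $p$-regular tree.

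Let $x\in X$ be the class of $c$, and $\bar x$ its mirror image. Each chamber contains exactly one point above $\{x,\bar x\}$, which we call its *centre*. The distance between centres of adjacent chambers takes at most $p$ values, and we let $D$ be the largest. The function $h=\operatorname{dist}(\cdot,\{x,\bar x\})$ is proper and $1$-Lipschitz on $X$. We also write $h$ for its lift to $\tilde X$.

**Lemma 5**

1. *A minimizing geodesic of $\tilde X$ starting from a centre meets each wall at most once, and does so transversally.*
2. *If $y$ and $y'$ lie in chambers at distance $j$ in the tree, then $\operatorname{dist}(y,y')\leqslant h(y)+h(y')+Dj$.*

*Proof* 1. The reflection lifts to an isometry that fixes any given wall pointwise. Walls are thus closed totally geodesic hypersurfaces, and a geodesic tangent to one is contained in it. This proves transversality. If there were two meetings, reflecting the arc between them would produce a minimizing curve with a corner.

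2. A path in $X$ can be folded into either half without changing its length. So $h(y)$ is the distance from $y$ to the centre of any chamber containing it. The triangle inequality gives the result. □

### A.2 Proof of Theorem 3

1. *Minimizing segments.* Fix a lift $o_0$ of $x$. A $b$-admissible word $w$ defines a non-backtracking path in the tree, starting from the chamber of $o_0$. Let $W_1,W_2,\dots$ be its successive walls and $o_1,o_2,\dots$ its successive centres. Let $\gamma_n$ be a unit-speed minimizing geodesic from $o_0$ to $o_n$. By Lemma 5, it crosses $W_1,\dots,W_n$ once each, in this order, and meets no other wall.

2. *Confinement.* Set $L=2Db$. By Lemma 4, there is $R>0$ such that every path of length at most $L$ meeting walls of all labels lies in $\{h<R\}$.

   Let $[t,t']$ be a maximal interval on which $h\circ\gamma_n\geqslant R$. Since $h$ vanishes at both ends of $\gamma_n$, it equals $R$ at times $t$ and $t'$. By admissibility and the choice of $R$, each subinterval of length at most $L$ contains fewer than $b$ crossings. As $\gamma_n$ is minimizing, Lemma 5 gives
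$$t'-t\;\leqslant\;2R+Db\Big(\frac{t'-t}L+1\Big)=2R+Db+\frac{t'-t}2 .$$
   Thus $t'-t\leqslant4R+2Db$. Since $h$ is $1$-Lipschitz, we have $h\leqslant R':=3R+Db$ along all of $\gamma_n$. This bound depends on neither $n$ nor $w$. We set $\mathcal K=\{h\leqslant R'\}\subset X$. By Lemma 5 again, $\gamma_n$ crosses $W_j$ no later than time $R'+Dj$, for each $j\leqslant n$.

3. *Passage to the limit.* The centres form a closed discrete subset of the complete manifold $\tilde X$, so the lengths of the $\gamma_n$ tend to infinity. Along a subsequence their initial velocities converge, and we obtain a minimizing ray $\gamma^w$ above $\mathcal K$. It meets each $W_j$ by time $R'+Dj$, and only once by Lemma 5. It meets no other wall, because a transversal crossing would persist for $\gamma_n$ with $n$ large. Its alignment sequence is therefore $w$. Projecting to $X$ and lifting horizontally from $c$ proves (C 1).

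4. *Separation.* Choose $\delta>0$ smaller than the injectivity radius of $X$ on $\mathcal K$, and smaller than the distance from the part of each wall inside $\mathcal K$ to the other walls of $X$. In $\tilde X$, a point above $\mathcal K$ on one wall is then at distance greater than $\delta$ from all walls with a different label.

   Suppose that $w$ and $w'$ differ within their first $n$ letters. Then $\gamma^{w'}$ never crosses the wall $W_n$ of $w$. When $\gamma^w$ reaches $W_{n+1}$, the two rays are thus more than $\delta$ apart. At some time before $R'+D(n+1)$ they are exactly $\delta$ apart. By the choice of $\delta$, so are their projections to $X$.

5. *Entropy.* Every infinite concatenation of the two blocks $123\cdots p$ and $213\cdots p$ is $b$-admissible. Let $\Omega$ be the set of unit tangent vectors whose forward geodesic stays in $\mathcal K$. It is compact and forward invariant under the geodesic flow $g_t$. By Step 4, it contains $2^n$ vectors whose orbits are pairwise $\delta$-separated within time $R'+D(pn+1)$. The topological entropy on $\Omega$ is therefore at least $\log2/(pD)$. By the variational principle, the compact invariant set $\bigcap_{t\geqslant0}g_t(\Omega)$ has the same entropy. This proves (C 3).

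6. *Dimension.* The maps $g_t$, $0\leqslant t\leqslant1$, are uniformly Lipschitz on $\Omega$. By Step 4, two concatenations that differ within their first $n$ blocks have initial velocities at distance at least $C^{-n}$, for some constant $C>1$. The map sending the initial velocity of $\gamma^w$ to its sequence of blocks is thus well defined and Hölder. It maps onto $\{0,1\}^{\mathbb N}$, which has Hausdorff dimension $1$ for the dyadic metric. Horizontal momenta at $c$ depend linearly and injectively on these velocities, so (C 2) follows.

For parallelograms, the acting group is the compact group of rotations. The preimage of $\mathcal K$ is then compact in $\mathcal L_4$, so the geodesics are trapped. The horizontal lifts of the invariant set of Step 5 form a compact invariant set that factors onto it, and so also have positive entropy. □
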